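# Stable Matching Under Metric Privacy: Deferred Acceptance Protects the Side That Receives Offers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to publish a stable matching when both sides' utilities depend on private attributes. We show that deferred acceptance, run once on scores with independent noise of scale $O(1/\varepsilon)$, satisfies pure metric privacy for the side that receives offers. With $n$ agents per side, the largest gain available to a blocking pair is $O(\log n/\varepsilon)$ in expectation, which is optimal in every dimension. The result extends to markets with contracts that satisfy substitutability and the law of aggregate demand. Capacities are met exactly, and cutoffs or prices can be published with the matching. The optimal rate for metric-private minimum-cost matching follows as a special case.

When both sides have private attributes in $\mathbb R^d$, the optimal largest gain rises to $\Theta((\min\{d,n\}+\log n)/\varepsilon)$. The optimal total gain of disjoint deviations is $\Theta(n\min\{d,\log n\}/\varepsilon)$ with a trusted server, and $\Omega(n\min\{d,n\}/\varepsilon)$ for local protocols with any amount of interaction. A polynomial-time server achieves $O(n^{3/2}\log n/\varepsilon)$.

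## 1 Introduction

Stable matching underlies school choice and the placement of medical residents. Deferred acceptance computes an assignment that no applicant and institution would jointly abandon [12]. The algorithm extends to capacities, wages and general contracts [15, 22].

The inputs are preferences, grades and evaluations, and the output can expose them [11]. Ordinary differential privacy prevents a published assignment from depending much on any participant's data. Metric privacy permits coarse dependence while protecting precise values [4]. Hu, Nguyen and Rahimian [17] determined its price for minimum-cost matching. They asked which other problems admit guarantees like theirs for Gumbel matching.

In this work, the requirement is stability. We want to publish the entire matching, respect every capacity, and leave no pair with much to gain by deviating.

Earlier methods face two obstacles. First, the private deferred acceptance algorithm of Kannan, Morgenstern, Roth and Wu [21] needs large capacities, and it tells each student only her own school. Second, the privacy proof for Gumbel matching uses the fact that, once the other rows are fixed, an agent's partner determines the whole assignment. Deferred acceptance lacks this property: an agent can rearrange much of the market while keeping her partner. Perturbing entire score lists avoids the issue, but costs order $n/\varepsilon$ per agent.

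We observe that the outcome depends on an agent who *receives* offers through only two pairs. One is her match. The other is her favorite among the remaining institutions that would take her. Her other scores can all be lowered without changing the outcome, however many offers she handled along the way. Noise therefore has to hide only two pairs and one common shift. A proposer has no such small set of pairs, and we prove that this asymmetry is unavoidable. Proposers get strategy-proofness [6, 25], while receivers get privacy.

Our contributions are as follows.

- When applicants are private, one run of noisy deferred acceptance leaves a largest blocking gain of $O(\log n/\varepsilon)$, and no mechanism does asymptotically better (Theorems 2 and 4).
- The same mechanism is private in markets with substitutes and the law of aggregate demand, even when institutions' priorities depend on applicants' private data (Theorem 7). With transfers, it publishes an approximate competitive equilibrium. This strengthens the upper bound of [17] to a guarantee for every individual (Corollary 8).
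- When both sides are private, we determine the optimal rates and show that interaction cannot replace a trusted server (Theorems 3, 5 and 6).

The table gives the optimal expected errors in units of $1/\varepsilon$.

| Private attributes | Trust model | Largest gain | Total gain |
|---|---|---|---|
| Applicants | server | $\Theta(\log n)$ | $\Theta(n\min\{d,\log n\})$ |
| Both sides | server | $\Theta(\min\{d,n\}+\log n)$ | $\Theta(n\min\{d,\log n\})$ |
| Both sides, own-attribute markets | local, interactive | $\Theta(\min\{d,n\}+\log n)$ | $\Theta(n\min\{d,n\})$ |

Every entry is attained in polynomial time except the total gain in the second row. There our polynomial-time bound is $O(n\min\{d,\sqrt n\log n\})$. Appendix A discusses related work and the sources of our techniques.

## 2 Problem Setup and Privacy Preliminaries

**Markets.** There are $n$ applicants with attributes $X=(x_i)$ and $n$ institutions with attributes $Y=(y_j)$, all in $\mathbb R^d$. Each pair has scores
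$$
w_{ij}=(u_{ij},v_{ij})=\bigl(U_{ij}(x_i,y_j),\,V_{ij}(x_i,y_j)\bigr).
$$
These are the utilities that $i$ and $j$, respectively, obtain from being matched together. The public functions $U_{ij},V_{ij}$ are arbitrary, except that they are 1-Lipschitz in each argument. An unmatched agent has utility zero. Until Section 5, each institution has one seat.

In an *own-attribute* market, $U_{ij}$ depends only on $x_i$ and $V_{ij}$ only on $y_j$. All our lower bounds use such markets.

**Instability.** A *deviation* from a matching $\sigma$ is either one agent becoming unmatched, or an applicant and an institution matching together. Its *gain* is the smallest increase in utility among its members. Define
$$
\operatorname{err}_\infty(\sigma)=\max\{0,\ \text{largest gain of a deviation}\},
\qquad
\operatorname{err}(\sigma)=\max_{\mathcal D}\sum_{Q\in\mathcal D}\operatorname{gain}(Q),
$$
where $\mathcal D$ ranges over families of disjoint deviations, including the empty family.

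Both quantities vanish exactly on the (weakly) stable matchings, and $\operatorname{err}\le 2n\operatorname{err}_\infty$. The total gain $\operatorname{err}$ plays the role of excess cost. It can be computed by maximum-weight matching.

**Metric privacy.** Let $D(X,X')=\sum_i\|x_i-x_i'\|_2$. With $Y$ public, a mechanism $M$ is *$\varepsilon D$-private* if
$$
\Pr[M(X)\in O]\le e^{\varepsilon D(X,X')}\Pr[M(X')\in O]
$$
for all inputs and events $O$. When both sides are private, we replace $D$ by $D_{\rm both}=D(X,X')+D(Y,Y')$. It suffices to check changes to one agent at a time. Budgets add under composition, and post-processing preserves privacy.

In a *local protocol*, agents exchange messages with a server over any finite number of rounds. An agent's message depends on its own attribute, its own coins and earlier messages. The whole transcript, including the server's coins, must be private. The output is a function of the transcript.

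Logarithms are natural. Running times count real arithmetic operations and draws from standard distributions.

### 2.1 Perturbing Points and Scores

The input perturbations of [17] give baselines. For a norm on $\mathbb R^s$, noise with density proportional to $e^{-\varepsilon\|z\|}$ is $\varepsilon\|\cdot\|$-private, and its norm has the $\operatorname{Gamma}(s,\text{rate }\varepsilon)$ law. We can add such noise to attributes or to score lists, then compute a stable matching.

**Proposition 1.** *There is a polynomial-time $\varepsilon D_{\rm both}$-private mechanism with*
$$
\mathbb E\operatorname{err}=O\!\left(\frac{n\min\{d,n\}}{\varepsilon}\right),\qquad
\mathbb E\operatorname{err}_\infty=O\!\left(\frac{\min\{d,n\}+\log n}{\varepsilon}\right).
$$
*In own-attribute markets, a one-round local protocol achieves these bounds.*

The proof is in Appendix B.1. In high dimension this approach pays for all $n$ pairs of each agent. The next mechanism pays for two.

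## 3 Matching Mechanisms

### 3.1 Noisy Deferred Acceptance

Let $\operatorname{DA}(w)$ be the outcome of institution-proposing deferred acceptance on scores $w$, with a fixed tie-breaking order. Draw vectors $Z_i,Z_{ij}\in\mathbb R^2$ whose coordinates are independent Laplace variables of scale $10/\varepsilon$. Return
$$
\widehat\sigma=\operatorname{DA}(\widetilde w),\qquad \widetilde w_{ij}=w_{ij}+Z_i+Z_{ij}. \tag{1}
$$

**Theorem 2.** *Mechanism (1) is $\varepsilon D$-private, even if it also releases the noisy scores of the matched pairs. In every market,*
$$
\mathbb E\operatorname{err}_\infty(\widehat\sigma)\le\frac{40\log(2en^2)}{\varepsilon}.
$$

The guarantee is independent of the dimension and the range of the utilities. It holds for attributes in any metric space. Choosing the better of (1) and Proposition 1 gives expected total gain $O(n\min\{d,\log n\}/\varepsilon)$.

The proof examines a certificate for the outcome. Given a stable matching, an applicant's *runner-up* is her favorite acceptable pair with an institution that would rather have her. Draw an arrow from her to the applicant she would displace there. The matching is the outcome of deferred acceptance exactly when these arrows contain no cycle.

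Lowering an applicant's scores outside her match and runner-up preserves this certificate. When her attribute changes, we shift $Z_i$ down so that none of her noisy scores increases. We then shift two of the vectors $Z_{ij}$ to restore the certificate's scores exactly. The complete proof is in Appendices B.2 and B.3.

### 3.2 When Both Sides Are Private

One institution can be the runner-up of many applicants, so (1) does not protect institutions. However, there are at most $n$ runner-ups in total. We use this to limit the number of institutions that need heavy noise.

**Theorem 3.** *For $n\ge2$, there are $\varepsilon D_{\rm both}$-private mechanisms achieving:*

*(a) $\mathbb E\operatorname{err}\le 6n\log(n+1)/\varepsilon$;*

*(b) $\mathbb E\operatorname{err}=O(n^{3/2}\log n/\varepsilon)$ in expected polynomial time.*

Part (a) is the exponential mechanism. For part (b), we explore the certificate one path at a time. Once about $\sqrt n$ pairs of an institution have been examined, we replace its other scores by much noisier underestimates. Lowering these scores preserves every path already explored. As a result, only $O(\sqrt n)$ institutions are treated this way, and the matching changes only $O(\sqrt n)$ times. Appendix B.4 gives the mechanism and its analysis.

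## 4 Privacy Lower Bounds

In each statement, $n\ge3$, $d\ge1$ and $\varepsilon>0$ are arbitrary. Each bound means that there is an own-attribute market in which every mechanism of the stated kind has that expected error on some input.

**Theorem 4.** *For $\varepsilon D$-private mechanisms,*
$$
\mathbb E\operatorname{err}_\infty=\Omega\!\left(\frac{\log n}{\varepsilon}\right),\qquad
\mathbb E\operatorname{err}=\Omega\!\left(\frac{n\min\{d,\log n\}}{\varepsilon}\right).
$$

Thus both rates in Section 3.1 are optimal.

Mechanism (1) protects one side and approximates a stable matching favorable to the other. The next theorem shows that we cannot protect both sides, or favor the protected side, at the same accuracy. Let $\operatorname{short}(\sigma)\ge0$ be the largest amount by which an applicant's utility in $\sigma$ falls below her utility in some stable matching.

**Theorem 5.** *(a) For $\varepsilon D_{\rm both}$-private mechanisms, $\mathbb E\operatorname{err}_\infty=\Omega(\min\{d,n\}/\varepsilon)$.*

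*(b) For $\varepsilon D$-private mechanisms, $\mathbb E[\operatorname{err}_\infty+\operatorname{short}]=\Omega(\min\{d,n\}/\varepsilon)$.*

The construction has many small submarkets with two stable matchings each. The preferences of one or two unmatched agents decide which matching must be used in every submarket.

**Theorem 6.** *For $\varepsilon D_{\rm both}$-private local protocols with any number of rounds, $\mathbb E\operatorname{err}=\Omega(n\min\{d,n\}/\varepsilon)$.*

For $d\ge n$, a trusted server therefore improves on every local protocol by a factor $\Omega(n/\log n)$. A polynomial-time server improves on them by $\Omega(\sqrt n/\log n)$. The proofs are in Appendices B.5 and B.6.

## 5 Extensions

**Capacities and contracts.** Allow $m$ institutions and a finite public set $E$ of contracts. Each contract $e$ belongs to a pair $(i,j)$ and gives its applicant utility $u_{ij}+t_e$, where $t_e$ is public. Applicants take at most one contract and break ties by a fixed order. A contract is *acceptable* if its utility is positive.

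The institutions jointly choose a subset $C_v(S)$ from any available set $S\subseteq E$. This rule may depend measurably on the scores $v$. We assume three properties.

- **(S) Substitutability.** If $e\in S'\subseteq S$ and $e\in C_v(S)$, then $e\in C_v(S')$.
- **(L) Law of aggregate demand.** If $S'\subseteq S$, then $|C_v(S')|\le|C_v(S)|$.
- **(M) Monotonicity in scores.** If $v'\le v$, with equality on the pairs of contracts in $C_v(S)$, then $C_{v'}(S)=C_v(S)$.

Conditions (S) and (L) are those of Hatfield and Milgrom [15]. Condition (M) is automatic when the rule does not use private scores. All three hold when each institution greedily takes positive-score contracts subject to a matroid constraint, such as a capacity or nested quotas.

An *allocation* $A\subseteq E$ gives each applicant $i$ at most one contract $A(i)$. Write $A+e$ for $A\cup\{e\}$, and call $e\notin A$ *desired* if $e\in C_v(A+e)$. The allocation is *stable* if its contracts are acceptable, $C_v(A)=A$, and no applicant prefers one of her desired contracts to her assignment.

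**Theorem 7.** *Under (S), (L) and (M), releasing $\operatorname{DA}(\widetilde w)$ and the noisy scores of its pairs is $\varepsilon D$-private. The allocation is exactly stable for $\widetilde w$, and*
$$
\Delta:=\max_{i,j}\|\widetilde w_{ij}-w_{ij}\|_\infty
\quad\text{satisfies}\quad
\mathbb E\Delta\le\frac{20\log(2enm)}{\varepsilon}.
$$

In particular, each school can publish its noisy admission cutoff.

**Prices.** Contracts can also carry payments. Let $c_{ij}=\|x_i-y_j\|_2$ and $m=n$.

**Corollary 8.** *An $\varepsilon D$-private mechanism releases a perfect matching $\widehat\sigma$ and prices $p_1,\dots,p_n$ with*
$$
\mathbb E\max_{i,j}\Bigl[c_{i\widehat\sigma(i)}+p_{\widehat\sigma(i)}-c_{ij}-p_j\Bigr]
\le\frac{80\log(2en^2)+1}{\varepsilon}.
$$
*Its running time is polynomial in $n$, $d$ and $\varepsilon\operatorname{diam}(Y)$.*

Summing along an optimal matching cancels the prices and recovers the $O(n\log n/\varepsilon)$ excess cost of [17]. In addition, every applicant can check against the public prices that her own assignment is nearly optimal. Both proofs are in Appendix B.3.

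## 6 Discussion

When one side is private, stability has the same privacy cost as minimum-cost matching, provided that this side receives the offers. The mechanism needs only independent noise and an existing implementation of deferred acceptance.

We have not determined the best total gain achievable in polynomial time when both sides are private. In high dimension it lies between $n\log n/\varepsilon$ and $n^{3/2}\log n/\varepsilon$. The optimal interactive local rate when only applicants are private also remains open.

## A Related Work

### A.1 Private Matching

Hsu et al. [16] and Kannan et al. [21] use joint differential privacy. It protects an arbitrary change to an agent's data, but only against observers who do not see that agent's assignment. Their results are incomparable with ours, which protect bounded changes against observers of the whole matching. Kannan et al. also let schools propose, and obtain privacy from noisy enrollment counts. Dinitz et al. [5] protect the presence of edges.

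The closest work is [17]. We adopt its privacy model and baselines. Our lower bound on total gain in Theorem 4 adapts its packing argument, which follows [14]. We know of no earlier metric-privacy guarantee for a published stable matching beyond what input perturbation gives.

### A.2 Structure of Stable Matchings

Lemma 10 is standard [1, 10, 15]. Lemma 11 is a form of the rotation criterion of Irving and Leather [18]; see [8] for stable improvement cycles and [9] for general choice functions. We prove both in the form needed. Our contribution is the observation that this certificate involves only two pairs per receiver and survives lowering the rest, together with its consequences for privacy. Cardinal measures of instability similar to ours appear in [19].

### A.3 Privacy and Communication Techniques

Shifting one common noise variable and a few individual ones is the argument behind the sparse vector technique [7]. A different shifting mechanism for optimization appears in [3]. Theorem 3(a) applies [24], and our final rejection step is related to private selection [20].

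Theorem 6 combines the information bound for private protocols [23] with the Hellinger argument for set disjointness [2]. Gonczarowski et al. [13] used disjointness to bound the communication needed for stable marriage.

## B Proofs of Results

### B.1 Score Perturbations

**Lemma 9.** *Suppose $\|w_{ij}-w'_{ij}\|_\infty\le r_i+r'_j$ for all pairs, where $r_i,r_j'\ge0$. Let $R=\sum_ir_i+\sum_jr'_j$. For every matching, replacing $w$ by $w'$ changes $\operatorname{err}$ by at most $3R$, and changes $\operatorname{err}_\infty$ by at most $2\max_{i,j}\|w_{ij}-w'_{ij}\|_\infty$.*

*Proof.* A gain changes by at most the score change on the deviating pair, if there is one, plus the largest score change on its members' current pairs. This gives the second claim.

Score changes sum to at most $R$ over any matching. In a disjoint family, the deviating pairs form a matching, and each current pair is counted at most twice. This gives the first claim. ∎

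*Proof of Proposition 1.* If $d\le n$, each agent adds Euclidean noise to its attribute.

Otherwise, add an independent $\ell_\infty$ noise vector in $\mathbb R^{2n}$ to each row and each column of $w$. A change to one agent is hidden by its own noise vector. In an own-attribute market, each agent can instead perturb its own $n$ utilities locally.

In every case Lemma 9 applies with $r_i,r'_j$ distributed as $\operatorname{Gamma}(s,\text{rate }\varepsilon)$, where $s\le2\min\{d,n\}$. These variables have mean $s/\varepsilon$. Since $\mathbb Ee^{\varepsilon r_i/2}=2^s$, their expected maximum is at most $2(s\log2+\log 2n)/\varepsilon$. ∎

### B.2 A Certificate for Deferred Acceptance

We work with the contracts of Section 5, and omit $v$ when it is fixed. A one-to-one market has one contract per pair, with $t_e=0$.

Conditions (S) and (L) imply
$$
C(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad C(S')=C(S). \tag{2}
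$$
For an allocation $A$ of acceptable contracts, let $N(A)$ consist of $A$ and all contracts that their applicants prefer to their assignments. Then
$$
A\text{ is stable}\quad\Longleftrightarrow\quad C(N(A))=A. \tag{3}
$$
Indeed, every contract in $C(N(A))\setminus A$ is desired, by (S). Stability therefore gives $C(N(A))\subseteq A$, and (2) gives $C(N(A))=C(A)=A$. The converse follows from (2).

Deferred acceptance starts with the set $S$ of all acceptable contracts. While some applicant has two contracts in $C(S)$, it deletes the one she likes less from $S$. It then returns $C(S)$.

**Lemma 10.** *The allocation $B=\operatorname{DA}(w)$ is stable. Every stable allocation $A$ satisfies $A\subseteq N(B)$ and matches the same applicants as $B$.*

*Proof.* By (S), a chosen contract stays chosen until it is deleted. Each applicant's best chosen contract thus only improves, so she prefers $B(i)$ to everything she deleted. The final set $S$ therefore contains $N(B)$. By (2) and (3), $B$ is stable.

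Let $A$ be stable. Whenever $S\supseteq N(A)$, conditions (S) and (3) show that $C(S)$ contains no contract of $N(A)\setminus A$. Deleting a contract of $N(A)$ would require such a contract to be chosen. Hence $S\supseteq N(A)$ throughout, and no applicant prefers $B$ to $A$.

It follows that $A\subseteq N(B)$, and that every applicant matched in $B$ is matched in $A$. Finally, (L) gives $|A|=|C(N(A))|\le|C(S)|=|B|$. ∎

Fix a stable allocation $A$. For a matched applicant $i$, the *runner-up* $\rho(i)$ is her favorite acceptable desired contract, if one exists. By stability she prefers $A(i)$ to $\rho(i)$.

By (L), $C(A+\rho(i))$ omits at most one contract of $A$. If it omits $A(k)$, draw the arrow $i\to k$. Loops count as cycles. Unmatched applicants have no runner-up and no arrow.

**Lemma 11 (Certificate).** *(a) The arrows of $\operatorname{DA}(w)$ contain no cycle.*

*(b) If $A$ is stable and the path of arrows from $i$ terminates, then $\operatorname{DA}(w)$ and $A$ give $i$ the same assignment.*

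*Proof.* (a) Suppose $A=\operatorname{DA}(w)$ has a cycle $Q$. Form $B$ by replacing $A(i)$ with $\rho(i)$ for all $i\in Q$. Then $A\subseteq N(B)$.

By (S), any contract in $C(N(B))\setminus A$ is desired at $A$. Stability and the definition of runner-ups force it to be $\rho(i)$ for some $i\in Q$. For $k\in Q$ with predecessor $i$, the contract $A(k)$ is rejected from $A+\rho(i)$, and hence from $N(B)$. Thus $C(N(B))\subseteq B$.

By (L), $|C(N(B))|\ge|A|=|B|$. So $B$ is stable by (3). It makes the applicants in $Q$ worse off, contradicting Lemma 10.

(b) Let $B=\operatorname{DA}(w)$, and let $W$ be the set of applicants whose assignments in $A$ and $B$ differ. Take $k\in W$. By Lemma 10, she is matched in both allocations, and $A\subseteq N(B)$.

By (S), $B(k)$ is desired at $A$. So $\rho(k)$ exists and is at least as good for her as $B(k)$. Hence $A+\rho(k)\subseteq N(B)$, and (L) gives
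$$
|C(A+\rho(k))|\le|B|=|A|.
$$
Some $A(l)$ is therefore rejected from $A+\rho(k)$. By (S) it is also rejected from $N(B)$, so $l\in W$.

Every applicant in $W$ thus has an arrow into $W$, and no path starting in $W$ terminates. ∎

Let $K_i(w)$ be the set of pairs underlying applicant $i$'s contract and runner-up in $\operatorname{DA}(w)$. It has at most two elements.

**Lemma 12 (Lowering scores).** *Let $A=\operatorname{DA}(w)$, and suppose $w'\le w$ with equality on the pairs of $A$.*

*(a) The allocation $A$ is stable for $w'$. If equality also holds on $K_k(w)$, then applicant $k$ has the same runner-up and arrow in $A$ under $w'$.*

*(b) If $w'$ differs from $w$ only on pairs of one applicant $i$ outside $K_i(w)$, then $\operatorname{DA}(w')=A$, with the same runner-ups and arrows. In particular, $K_i(w')=K_i(w)$.*

*Proof.* (a) Condition (M) gives $C_{v'}(A)=A$. If $e\notin A$ is not desired under $v$, then $C_v(A+e)=A$ by (2), and (M) shows that $e$ is not desired under $v'$. No contract rises in its applicant's order relative to her assignment. Hence $A$ remains stable.

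If $k$ had no runner-up, she still has none. Otherwise the scores of all contracts in $A+\rho(k)$ are unchanged, so (M) gives $C_{v'}(A+\rho(k))=C_v(A+\rho(k))$. She has no new acceptable desired contracts, and the old ones have not improved. Her runner-up and arrow are therefore unchanged.

(b) By (a), $A$ is stable for $w'$ and has the same arrows. They are acyclic by Lemma 11(a). Apply Lemma 11(b) to every applicant. ∎

### B.3 Noisy Deferred Acceptance

The next lemma converts invariance under lowering into privacy.

**Lemma 13.** *Fix an agent $a$ on either side. Let $F$ and $K$ be measurable functions of the scores, where $K(z)$ is a set of at most $k$ pairs of $a$. Suppose that lowering the scores on pairs of $a$ outside $K(z)$ never changes $F(z)$ or $K(z)$.*

*Form $\widetilde w$ by adding $Z_a+Z_e$ to $w_e$ for each pair $e$ of $a$, using independent Laplace coordinates of scale $b$. If $w$ and $w'$ differ only on pairs of $a$, by at most $\delta$ per coordinate, then for every event $O$,*
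$$
\Pr[F(\widetilde w)\in O]\le e^{(2+4k)\delta/b}\Pr[F(\widetilde w')\in O].
$$

*Proof.* Fix a possible value $K_0$ of $K$. Translate the noise by
$$
Z_a'=Z_a-(\delta,\delta),\qquad
Z'_e=\begin{cases}Z_e+(\delta,\delta)+w_e-w'_e,&e\in K_0,\\ Z_e,&e\notin K_0.\end{cases}
$$
The scores obtained from $(w',Z')$ equal those from $(w,Z)$ on $K_0$, and are no larger on the other pairs of $a$. The translation therefore maps the event $\{K=K_0,\ F\in O\}$ under $w$ into the same event under $w'$.

Its $\ell_1$ length is at most $2\delta+4k\delta$, so it changes the noise density by at most the stated factor. The events for different $K_0$ are disjoint under both inputs. Summing over $K_0$ proves the claim. ∎

*Proof of Theorems 2 and 7.* Suppose applicant $i$ moves by distance $\delta$. Only her scores change, each by at most $\delta$. Condition on the other applicants' noise.

Let $F$ return the allocation and the scores of its pairs. By Lemma 12(b), Lemma 13 applies with $K=K_i$ and $k=2$. The privacy factor is $e^{10\delta/b}=e^{\varepsilon\delta}$.

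The expected maximum absolute value of $q$ independent Laplace variables of scale $b$ is at most $b(1+\log q)$. Hence $\mathbb E\Delta\le2b\log(2enm)$. Stability for $\widetilde w$ is Lemma 10. In a one-to-one market, Lemma 9 gives $\operatorname{err}_\infty\le2\Delta$. ∎

*Proof of Corollary 8.* Let $\eta=1/\varepsilon$, and let $P$ be the least multiple of $\eta$ that is at least $\operatorname{diam}(Y)$. Use contracts $(i,j,p)$ with $p\in\{0,\eta,\dots,P\}$, and set
$$
u_{ij}=\tfrac12\Bigl(\max_kc_{ik}-c_{ij}\Bigr),\qquad t_{(i,j,p)}=-p/2.
$$
These scores are 1-Lipschitz in $x_i$. Each institution chooses its highest-priced contract, with fixed tie-breaking. Apply Theorem 7, then pair the unmatched agents at price zero.

Write $g_{ij}=2u_{ij}-p_j$. Let $W_i\ge0$ be twice applicant $i$'s noisy utility before this completion. Then $g_{i\widehat\sigma(i)}\ge W_i-2\Delta$. For an applicant who was unmatched, this holds because $u\ge0$.

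Now fix any $j$. If $p_j=P$, then $g_{ij}\le0\le W_i$. Otherwise $(i,j,p_j+\eta)$ is desired, and stability gives $g_{ij}-\eta-2\Delta\le W_i$. In both cases,
$$
c_{i\widehat\sigma(i)}+p_{\widehat\sigma(i)}-c_{ij}-p_j=g_{ij}-g_{i\widehat\sigma(i)}\le4\Delta+\eta.\qquad∎
$$

### B.4 Both Sides Private

*Proof of Theorem 3(a).* Sample $\sigma$ with probability proportional to $\exp(-\varepsilon\operatorname{err}(\sigma)/6)$. By Lemma 9, $\operatorname{err}$ is 3-Lipschitz in $D_{\rm both}$, which gives privacy.

A stable matching exists, so the normalizing constant is at least one. Thus $\varepsilon\,\mathbb E\operatorname{err}/6$ is at most the entropy of the output. That entropy is at most $n\log(n+1)$. ∎

For part (b), define the *chain* of applicant $i$ in a stable one-to-one matching. It lists the matched and runner-up pairs of the applicants on the path of arrows from $i$. In $\operatorname{DA}(w)$, acyclicity gives three facts:

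- A chain contains at most two pairs of any institution.
- A chain containing a pair of an institution also contains its matched pair, if it has one.
- The chain of an institution's partner contains no runner-up pair of that institution.

**Lemma 14.** *In a one-to-one market, let $A=\operatorname{DA}(w)$. Suppose $w'\le w$ with equality on $A$, and let $A'=\operatorname{DA}(w')$. Then $A$ and $A'$ match the same agents. If equality also holds on the chain of $i$, then her chain in $A'$ is the same.*

*Proof.* By Lemma 12(a), $A$ is stable for $w'$. Lemma 10 shows that the same applicants are matched and that $A\subseteq N(A')$. By (3), every institution weakly prefers $A'$ to $A$. Since $|A|=|A'|$, the same institutions are matched.

Under the additional hypothesis, Lemma 12(a) preserves the chain of $i$ in $A$. By Lemma 11(b), its applicants have the same partners in $A'$. Its institutions then also have the same partners, or remain unmatched. So its runner-up pairs remain desired.

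No new pair of an applicant on the chain becomes desired, because institutions weakly prefer $A'$. The chain is therefore unchanged. ∎

*Proof of Theorem 3(b).* We first construct a trial that is accurate with probability at least $1/2$. Set
$$
L=\lceil\sqrt n\,\rceil,\quad b=\frac{32L+20}{\varepsilon},\quad b'=\frac{4n}{\varepsilon},\quad
\lambda=\log(16n^2),\quad\Gamma=(3b+b')\lambda.
$$
Form fine and coarse scores
$$
\widetilde w_{ij}=w_{ij}+Z_i+Z^{j}+Z_{ij},\qquad
\widehat w_{ij}=w_{ij}+Z'_{ij}-(\Gamma,\Gamma).
$$
All noise coordinates are independent Laplace variables, of scale $b'$ for $Z'$ and scale $b$ otherwise.

Start with $z=\widetilde w$ and an empty set $H$ of pairs. For $i=1,\dots,n$:

1. Compute $\operatorname{DA}(z)$. Record the chain of $i$, and add its pairs to $H$.
2. *Retire* every unretired institution with at least $L$ pairs in $H$. For each of its pairs $e\notin H$, set $z_e=\widehat w_e$.
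3. If more than $2L$ institutions have retired, stop and return the empty matching.

At the end, give each applicant $i$ the partner recorded for her at step $i$. If the result is not a matching, return the empty matching.

*Privacy of a trial.* An agent affects $2n$ coarse coordinates, so $\widehat w$ is $(\varepsilon/2)D_{\rm both}$-private. Fix $\widehat w$ and an agent $a$. Condition on all fine noise except the common vector of $a$ and the vectors of its pairs. Let $F(\widetilde w)$ be the sequence of recorded chains, which determines the output.

Deferred acceptance is run on at most $2L+1$ different arrays $z$. We define $K(\widetilde w)$ as follows.

- If $a$ is an applicant, take the union of $K_a(z)$ over these arrays. This gives at most $4L+2$ pairs.
- If $a$ is an institution, take its matched pairs for these arrays. Add its pairs in $H$ when it retires, or at the end if it never retires. This gives at most $(2L+1)+(L+1)$ pairs.

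Lower $\widetilde w$ on pairs of $a$ outside $K$. We show by induction that each step records the same chain and contributes the same pairs to $K$.

If all earlier records agree, both executions have made the same replacements. Their current arrays then satisfy $z'\le z$, and differ only on unreplaced pairs of $a$ outside $K$. For an applicant, Lemma 12(b) completes the step.

For an institution, the arrays agree on $\operatorname{DA}(z)$. They also agree on the current chain, since each of its pairs at $a$ either belongs to $K$ or has already been replaced. Lemma 14 preserves this chain.

It remains to check the institution's own partner. If $a$ is unmatched, it stays unmatched by Lemma 14. Otherwise its partner's chain contains no pair of $a$ except the matched one. The arrays agree on that chain, so Lemma 14 preserves the partner. This completes the induction.

Lemma 13 now applies with $k=4L+2$ and gives budget $(16L+10)/b=\varepsilon/2$. By composition, the trial is $\varepsilon D_{\rm both}$-private.

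*Accuracy of a trial.* There are at most $8n^2$ noise coordinates. With probability at least $1/2$, each has absolute value at most $\lambda$ times its scale. On this event, $\widehat w\le\widetilde w$.

We claim that every recorded chain remains a chain of the current $\operatorname{DA}(z)$. Suppose this holds before a retirement. The retiring institution appears in a recorded chain, so its matched pair, if any, belongs to $H$. Retirement lowers only its pairs outside $H$. Lemma 14 therefore preserves all recorded chains.

Consequently $H$ always consists of current matched and runner-up pairs, and $|H|\le2n$. At most $2n/L\le2L$ institutions retire, and the output is $\operatorname{DA}(z)$ for the final array $z$.

That array is within $3b\lambda$ of $w$ at unretired institutions, and within $2\Gamma$ at retired ones. Lemma 9 gives
$$
\operatorname{err}\le3(3nb\lambda+4L\Gamma)=O(n^{3/2}\log n/\varepsilon).
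$$

*Expected error.* Run independent trials with budget $\varepsilon/4$. Accept a trial's output $\sigma$ with probability
$$
\phi(\sigma)=\frac1{1+\varepsilon\operatorname{err}(\sigma)/12},
$$
and release only the first accepted matching.

If $q$ is the law of a trial, the output has law $q\phi/\mathbb E_q\phi$. Each of $q$ and $\phi$ changes by a factor at most $e^{\varepsilon D_{\rm both}/4}$, the latter by Lemma 9. The output is therefore $\varepsilon D_{\rm both}$-private.

Let $B=O(n^{3/2}\log n/\varepsilon)$ be the error bound that a trial meets with probability at least $1/2$. The expected number of trials is $1/\mathbb E_q\phi\le2+\varepsilon B/6$, which is polynomial in $n$. Since $\phi\cdot\operatorname{err}\le12/\varepsilon$, the expected error is at most $24/\varepsilon+2B$. ∎

### B.5 Lower Bounds With a Trusted Server

Fix $h>0$. A maximal $2h$-separated subset of a ball of radius $4h$ has at least $2^d$ points, by volume comparison. We therefore have $2^d$ *code points* with pairwise distances in $[2h,8h]$.

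For $k\le d$, label $2^k$ of them $z_s$, where $s\in\{\pm1\}^k$. The functions
$$
f_g(x)=\max\bigl\{-h,\ h-\operatorname{dist}(x,\{z_s:s_g=1\})\bigr\},\qquad g\in[k],
$$
are 1-Lipschitz and satisfy
$$
f_g(z_s)=hs_g. \tag{4}
$$

*Proof of Theorem 4.* In both constructions, $v_{ij}=h$ for all pairs.

*Largest gain.* Let $u_{ii}$ be the first coordinate of $x_i$, and let $u_{ij}=-h$ for $j\ne i$. In $X^0$, every first coordinate is $-h$. Obtain $X^i$ by changing that of applicant $i$ to $h$.

On $X^i$, the only matching with $\operatorname{err}_\infty<h$ is $\{(i,i)\}$. For some $i$, this matching has probability at most $1/n$ under $X^0$. Its probability under $X^i$ is then at most $e^{2\varepsilon h}/n$. Taking $h=\log n/(4\varepsilon)$ proves the bound.

*Total gain.* Let $k=\min\{n,2^d\}$ and choose code points $z_1,\dots,z_k$. Form $\lfloor n/k\rfloor$ groups of $k$ applicants and $k$ institutions. An applicant with attribute $x$ has utility $\max\{-h,h-\|x-z_g\|_2\}$ for institution $g$ of her group. All other applicant utilities are $-h$.

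In each group, set $x_i=z_{\pi(i)}$ for an independent uniformly random permutation $\pi$. Fix $i$, and let $p_{gg'}=\Pr[\widehat\sigma(i)=g\mid\pi(i)=g']$. Exchanging two labels moves the input by at most $16h$. With $h=\log k/(16\varepsilon)$, privacy gives $p_{gg}\le kp_{gg'}$. Hence
$$
k\ge\sum_{g,g'}p_{gg'}\ge\Bigl(1+\frac{k-1}k\Bigr)\sum_gp_{gg}.
$$
So $i$ receives her planted partner with probability at most $k/(2k-1)\le2/3$.

Suppose a planted pair is missed. If its institution is unmatched, that pair gains at least $h$ by deviating. Otherwise the institution's current partner gains $h$ by leaving. Deviations of each of these two kinds are disjoint. Thus $\operatorname{err}$ is at least $h/2$ times the number of missed pairs.

At least $n/2$ applicants belong to groups, so $\mathbb E\operatorname{err}\ge nh/12$. Some input attains this average. ∎

*Proof of Theorem 5.* Let $k=\min\{d,\lfloor(n-1)/2\rfloor\}$. For each $g\in[k]$, take applicants $a_g,a'_g$ and institutions $b_g,b'_g$. Add an applicant $a_*$ and an institution $b_*$, both with attribute $z_s$. Using (4), assign these scores.

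| Pairs | Applicant's utility | Institution's utility |
|---|---|---|
| $(a_g,b_g),\ (a'_g,b'_g)$ | $3h$ | $h$ |
| $(a_g,b'_g),\ (a'_g,b_g)$ | $h$ | $3h$ |
| $(a_*,b_g)$ | $hs_g$ | $2h$ |
| $(a_g,b_*)$ | $2h$ | $-hs_g$ |

All other scores are $-h$. Every utility is a multiple of $h$, so a matching with $\operatorname{err}_\infty<h$ is stable.

(a) We show that any stable matching determines $s$.

Suppose $a_*$ is matched. Her partner must be some $b_g$ with $s_g=1$. To prevent $(a'_g,b_g)$ from blocking, $a'_g$ must be matched to $b'_g$. Then $a_g$ is unmatched and blocks with $b'_g$. So $a_*$ is unmatched.

Suppose $b_*$ is matched. Its partner must be some $a_g$ with $s_g=-1$. To prevent $(a_g,b_g)$ from blocking, $b_g$ must be matched to $a'_g$. Then $b'_g$ is unmatched and blocks with $a'_g$. So $b_*$ is unmatched.

If $s_g=1$, then $b_g$ needs utility at least $2h$, so it is matched to $a'_g$. If $s_g=-1$, then $a_g$ needs utility at least $2h$, so she is matched to $b_g$.

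The $2^k$ inputs thus have disjoint sets of stable matchings, and they lie within distance $16h$ of each other. By privacy, on some input the output is stable with probability at most $e^{16\varepsilon h}2^{-k}$. Taking $h=k\log2/(32\varepsilon)$ makes this at most $2^{-1/2}$.

(b) Set all scores involving $b_*$ to $-h$, so that only $a_*$ has a varying attribute. As before, stability forces the pair $(a'_g,b_g)$ when $s_g=1$.

One stable matching uses the first row of the table when $s_g=-1$ and the second row when $s_g=1$. Hence $\operatorname{short}<h$ forces the pair $(a_g,b_g)$ when $s_g=-1$. Any matching with $\operatorname{err}_\infty+\operatorname{short}<h$ therefore determines $s$, and the same calculation applies. ∎

### B.6 Lower Bound for Local Protocols

Write $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. We use three standard facts [2]:

- $\mathsf H$ is a metric.
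- $\operatorname{TV}\le\sqrt2\,\mathsf H$.
- If a uniform bit selects between $P$ and $Q$, its mutual information with the sample is at least $(\log2)\,\mathsf H^2(P,Q)$.

*Proof of Theorem 6.* Let $k=\min\{d,n\}$. For $k<100$, Theorem 4 suffices, so assume $k\ge100$.

*The inputs.* Form $\lfloor n/k\rfloor$ groups of $k$ applicants and $k$ institutions. By (4), an agent's attribute can encode any list of utilities $\pm h$ for the $k$ partners in its group. All other scores are $-h$.

For each pair $e$ within a group, draw a type $T_e$ independently.

- With probability $1/k$, the pair is *planted*, and both signs are positive.
- With probability $(1-1/k)/2$, the applicant's sign is uniform and the institution's is negative.
- With the remaining probability, the institution's sign is uniform and the applicant's is negative.

Given $T=(T_e)$, all signs are independent.

*Information in the transcript.* Let $\Pi$ be the transcript and $S_a$ the list of signs of agent $a$. Its possible attributes have diameter at most $8h$. Conditional independence and privacy give
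$$
\sum_{e\ni a}I(S_{a,e};\Pi\mid T)\le I(S_a;\Pi\mid T)\le I(S_a;\Pi\mid T,S_{-a})\le8\varepsilon h. \tag{5}
$$

Fix a pair $e$ and the other types $T_{-e}$. Let $P_{\alpha\beta}$ be the law of $\Pi$ when the signs of $e$ are set to $(\alpha,\beta)$. Below, $\mathbb E$ averages over $T_{-e}$ and a uniformly random pair $e$ within a group.

Each unplanted type has probability at least $1/4$. Summing (5) over agents therefore gives
$$
\mathbb E\bigl[\mathsf H^2(P_{--},P_{+-})+\mathsf H^2(P_{--},P_{-+})\bigr]=O(\varepsilon h/k).
$$

The likelihood of a transcript is a product of one factor per agent and a factor independent of the inputs. The other signs are independent given $T_{-e}$. After averaging over them, the density of $P_{\alpha\beta}$ is a factor depending on $\alpha$ times a factor depending on $\beta$. Hence $\mathsf H(P_{--},P_{++})=\mathsf H(P_{+-},P_{-+})$.

The triangle inequality and Jensen's inequality now give
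$$
\mathbb E\operatorname{TV}(P_{--},P_{++})=O\bigl(\sqrt{\varepsilon h/k}\bigr).
$$
Take $h=ck/\varepsilon$, with $c$ an absolute constant small enough that this is at most $0.04$.

*Missed pairs.* A matching contains at most a $1/k$ fraction of the pairs within groups. The signs of $e$ are both negative with probability at least $1/4$, independently of $T_{-e}$. Thus
$$
\mathbb E\,P_{--}(e\in\widehat\sigma)\le4/k\le0.04,
\qquad\text{and so}\qquad
\mathbb E\,P_{++}(e\in\widehat\sigma)\le0.08.
$$

Call $e$ *isolated* if no other pair sharing an agent with it is planted. This event depends only on $T_{-e}$ and has probability $(1-1/k)^{2k-2}>0.13$. A planted pair is therefore isolated and missed with probability at least $0.05$. The expected number of planted pairs is at least $n/2$, so the expected number that are isolated and missed is at least $n/40$.

Consider such a pair. If both its members are unmatched, they gain $h$ by deviating. Otherwise one of them belongs to an unplanted pair of $\widehat\sigma$, and a member of that pair gains $h$ by leaving. Each pair of $\widehat\sigma$ is counted at most twice in this way, and the distinct deviations obtained are disjoint.

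The expected value of $\operatorname{err}$ is therefore at least $nh/80=\Omega(nk/\varepsilon)$. Some input attains this average. ∎
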